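# Boundary Estimation With Sharp Constants

Claude

*Autonomous unpublished manuscript*

Independent observations are recorded on a $d$-dimensional grid of $N$ nodes. They follow an unknown distribution $F$ on one side of an unknown boundary and a different unknown distribution $G$ on the other. Given a finite collection $\mathcal T$ of candidate boundaries, Carlstein and Krishnamoorthy (1992) bounded the probability of misclassifying a volume greater than $\varepsilon$ by $c|\mathcal T|\exp(-c'\varepsilon^2N)$. We find the best bounds of this kind for small $\varepsilon$. For each $\tau>0$ there is a bound of the form $c|\mathcal T|^\tau\exp(-\gamma\varepsilon N)$, and the supremum of the attainable $\gamma$ is given by a variational formula involving a single observation. This yields the exact tradeoff between the number of candidates and the error exponent. It also yields the exact constant in the rate $(\log|\mathcal T|)/N$, which is the largest ratio of Bayes error to mutual information. The estimator makes no distributional assumptions. Nevertheless, in the worst case over collections of a given size, no estimator has better constants, even if it is told $F$ and $G$. The estimator blends the candidates, and any rule that selects one of them can lose half of the exponent. For linear, rectangular, and Lipschitz boundaries we obtain the exact minimax exponent of the individual problem.

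KEY WORDS: Aggregation; Bayes error; Error exponent; Grid; Lipschitz; Minimax; Mutual information; Partition.

## 1. INTRODUCTION

### 1.1 The Statistical Problem

A boundary $\Theta$ splits the cube $\mathcal U_d:=[0,1]^d$ into Borel sets $\bar\Theta$ and $\underline\Theta$. Independent real random variables $X_i$ are observed at the nodes $i$ of a grid $I$. The law of $X_i$ is $F$ when $i\in\bar\Theta$ and $G$ when $i\in\underline\Theta$. The task is to recover $\Theta$ with the help of a finite collection $\mathcal T$ of candidates.

Carlstein and Krishnamoorthy (1992), hereafter CK, proposed a nonparametric estimator for this problem. Write $N:=|I|$. Their Theorem 1 gives an almost sure error $o(N^{-\delta})$ for $\delta<1/2$, provided that $\log|\mathcal T|=o(N^{1-2\delta})$ and the boundaries are regular. Their Theorem 2 is the probability bound quoted in the abstract. This article determines how far these two results can be improved, including the constants.

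### 1.2 Distributional Assumptions

We require only $F\ne G$. The two laws may be discrete, continuous, or mixed, and neither need be absolutely continuous with respect to the other. A law and its distribution function are denoted by the same letter.

### 1.3 Grid Assumptions

The nodes are $i=(i_1/n_1,\ldots,i_d/n_d)$ with $1\le i_l\le n_l$, so $N=n_1\cdots n_d$. Node $i$ belongs to the *cell* $C_i:=\prod_l((i_l-1)/n_l,\ i_l/n_l]$, which has volume $1/N$. For $A\subseteq\mathcal U_d$, let $|A|$ count the nodes in $A$, and let $A^\square$ be the union of the cells of those nodes. Limits are taken along a sequence of grids with $N$ strictly increasing. The laws $F$ and $G$ stay fixed, whereas $\Theta$ and $\mathcal T$ may vary with the grid.

### 1.4 Boundaries

Each candidate $T\in\mathcal T$ is a Borel partition $(\bar T,\underline T)$. Let $\mathcal A$ be the list of all $2|\mathcal T|$ regions $\bar T,\underline T$. Error is measured by CK's pseudometric
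$$\partial(\Theta,T):=\min\{\lambda(\bar T\circ\bar\Theta),\ \lambda(\underline T\circ\bar\Theta)\},$$
where $\lambda$ is Lebesgue measure and $\circ$ is symmetric difference. The resolution of the grid and the richness of $\mathcal T$ enter through one *approximation error*,
$$\alpha:=\lambda(\bar\Theta\circ\bar\Theta^\square)+\min_{A\in\mathcal A}|A\circ\bar\Theta|/N .$$
We assume throughout that $\min\{|\bar\Theta|,|\underline\Theta|\}\ge\sigma N$ for a fixed $\sigma>0$, which the user need not know.

### 1.5 Outline of the Article

Section 2 lists examples. Section 3 constructs the estimator and discusses earlier work. Section 4 states the upper bounds and the matching lower bounds, and Section 5 applies them to the examples. The proofs are in the Appendix.

## 2. EXAMPLES

The first three examples come from CK (Sec. 2.2). In them we take $d=2$ and $n_1=n_2=n$.

*Example 1. Linear Bisection.* Here $\Theta$ is a segment joining two edges of the square. The candidates are such segments with endpoints at multiples of $1/n$.

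*Example 2. Rectangular Templates.* One region is a rectangle with sides parallel to the axes. The candidates are such rectangles with vertices at nodes.

*Example 3. Lipschitz Boundaries.* Here $\Theta$ is the graph of a function with Lipschitz constant at most $c_0$, where $c_0>0$. The candidates are piecewise linear graphs with knots on the lattice $n^{-1}\mathbb Z^2$ and slopes at most $3c_0+1$ in absolute value.

*Example 4. Binary Images.* The collection $\mathcal T$ is an arbitrary library of black and white pictures, each a union of cells. One picture is observed after each pixel has been flipped independently with an unknown probability $\pi\in(0,1/2)$.

## 3. THE BOUNDARY ESTIMATOR

### 3.1 The Basic Idea

Suppose that we visit the nodes in turn, keeping weights on the candidates. Where the weighted candidates nearly agree, a node is easy to label. Where they disagree, the observation helps to tell them apart. Labeling errors can therefore be charged to information gained, of which only about $\log|\mathcal T|$ is available, or else to atypical behavior of the data. The following quantities express the rate of exchange.

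A *labeled law* $Q=(p,V_1,V_0)$, with $0<p<1$, is the law of a pair $(Y,X)$ in which $Y$ is Bernoulli$(p)$ and $X$ has conditional law $V_Y$ on $\mathbb R$. Write $V:=pV_1+(1-p)V_0$, and let $\mathrm{KL}$ denote Kullback–Leibler divergence. Define
$$\begin{aligned}
K(Q)&:=p\,\mathrm{KL}(V_1\|F)+(1-p)\,\mathrm{KL}(V_0\|G),\\
J(Q)&:=p\,\mathrm{KL}(V_1\|V)+(1-p)\,\mathrm{KL}(V_0\|V),\\
B(Q)&:=\int\min\{p\,dV_1,\ (1-p)\,dV_0\}.
\end{aligned}$$
Thus $K$ measures departure from the model, $J$ is the mutual information of $Y$ and $X$, and $B$ is the Bayes error for guessing $Y$ from $X$. For $\tau>0$ put
$$\Gamma_\tau=\Gamma_\tau(F,G):=\inf_{Q:\,B(Q)>0}\frac{K(Q)+\tau J(Q)}{B(Q)}. \tag{1}$$
This quantity is symmetric in $F$ and $G$.

### 3.2 Definition of the Boundary Estimator

The weights are updated by the following rule.

**Proposition 1.** Let $\mathcal F$ and $\mathcal G$ be compact convex sets of laws on a finite set $\mathcal X\subset\mathbb R$, each containing a law of full support. Let $\tau>0$ and
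$$\gamma:=\inf\{\Gamma_\tau(F',G'):F'\in\mathcal F,\ G'\in\mathcal G\}. \tag{2}$$
Then $\gamma<\infty$. For each $p\in(0,1)$ there are functions $u_p:\mathcal X\to[0,1]$ and $q_p:\mathcal X\to(0,1)$ such that, for all $F'\in\mathcal F$ and $G'\in\mathcal G$,
$$\int e^{\gamma(1-u_p)}\Big(\frac{p}{q_p}\Big)^{\tau}dF'\le1,\qquad \int e^{\gamma u_p}\Big(\frac{1-p}{1-q_p}\Big)^{\tau}dG'\le1. \tag{3}$$

For given $\gamma$, finding $(u_p,q_p)$ is a finite-dimensional convex problem. We fix one solution for each $(\mathcal F,\mathcal G,\tau,p)$.

Fix also an enumeration $r_1,r_2,\ldots$ of the rationals. The points $r_1,\ldots,r_j$ cut $\mathbb R$ into $j+1$ intervals, each cut point being assigned to the interval on its left. Let $\mathcal X_j$ contain one point from each interval, and let $[x]_j$ be the point of $\mathcal X_j$ in the same interval as $x$.

The estimator has two parameters, an integer $k\ge1$ and a number $\tau>0$.

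*Step 1 (Pilot).* Let $\bar h_T$ and $\underline h_T$ be the empirical distribution functions of the data in $\bar T$ and $\underline T$. Let $\tilde T$ be the first candidate, in a fixed order, that maximizes
$$D(T):=N^{-2}|\bar T|\,|\underline T|\,\|\bar h_T-\underline h_T\|_\infty ,$$
where $D(T):=0$ if one side has no nodes. This is CK's Kolmogorov–Smirnov estimator. If $D(\tilde T)=0$, report $\tilde T$ and stop. Otherwise put $\hat F:=\bar h_{\tilde T}$ and $\hat G:=\underline h_{\tilde T}$.

*Step 2 (Neighborhoods).* Let $j$ be the least integer $j\ge k$ with $\max_{l\le j}|\hat F(r_l)-\hat G(r_l)|\ge9/j$. For $l\le j$ put $f_l:=\lfloor j\hat F(r_l)\rfloor/j$ and $g_l:=\lfloor j\hat G(r_l)\rfloor/j$. Call $(j,f_1,\ldots,f_j,g_1,\ldots,g_j)$ the *frame*. Let $\mathcal F$ consist of the laws $F'$ on $\mathcal X_j$ with $|F'(r_l)-f_l|\le3/j$ for all $l\le j$, and define $\mathcal G$ in the same way from the $g_l$. Both sets contain laws of full support, obtained by mixing the discretized $\hat F$ or $\hat G$ with a fraction $1/j$ of the uniform law. Thus Proposition 1 applies.

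*Step 3 (Scan).* Number the nodes $1,\ldots,N$ in a fixed order. Start with $w_0(A):=1/(2|\mathcal T|)$ for $A\in\mathcal A$. At node $i$ compute
$$p_i:=\sum_{A\ni i}w_{i-1}(A),\qquad U_i:=u_{p_i}([X_i]_j),\qquad q_i:=q_{p_i}([X_i]_j),$$
$$w_i(A):=\begin{cases}w_{i-1}(A)\,q_i/p_i,& i\in A,\\ w_{i-1}(A)\,(1-q_i)/(1-p_i),& i\notin A.\end{cases}$$
The weights remain positive and sum to 1. Because $\mathcal A$ is closed under complements, $0<p_i<1$.

*Step 4 (Estimate).* Cut each cell $C_i$ perpendicularly to the first axis so that its left piece has volume $U_i/N$. The estimate $\hat\Theta$ is the partition into the union of the left pieces and the rest of the cube.

If a tolerance $\varepsilon$ is specified, then $\tau$ can be chosen from the data. The *$\varepsilon$-tuned estimator* uses, in Step 3, the smallest $\tau\in\{1/k,2/k,\ldots,k\}$ that maximizes $\gamma\varepsilon N-\tau\log(2|\mathcal T|)$, with $\gamma$ given by (2).

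The estimate need not belong to $\mathcal T$. Section 4.3 shows that this freedom is necessary.

### 3.3 Related Methods

The earlier results on boundaries known to us are subject to one or more of these restrictions:

(a) The order of the error is found, but not the best constant.

(b) The laws are known, parametric, or separated in a specified way.

(c) The boundary is a single change point.

CK's theorems are of type (a). Ferger (2004) continued the study of their problem by means of set-indexed empirical processes. We have not been able to consult that text. Minimax rates for smooth image boundaries were found by Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Li and Ghosal (2017) treated parametric noise, and Syring and Martin (2020) and Kim and Ohn (2026) treated laws separated at a threshold. These results are of types (a) and (b).

Under (c), Dümbgen (1991) obtained the nonparametric rate $O_P(1/N)$, and Hore and Ramdas (2026) studied optimal distribution-free confidence sets. He, Zhang, and Tan (2020) found exact large deviation constants for one change point, with a finite alphabet, training samples, and an option to abstain. A general theory of large deviation efficiency for specified experiments is due to Puhalskii and Spokoiny (1998).

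We do not claim as new the order $(\log|\mathcal T|)/N$, or the fact that the exponent can be linear in $\varepsilon$. Our contribution is the exact constants for general collections, together with their attainment when $F$ and $G$ are unknown.

Several ideas are borrowed. Step 3 is modeled on the aggregating algorithm of Vovk (1998), who found the best pairs of constants for prediction with expert advice. Haussler, Kearns, and Schapire (1994) charged Bayes errors to information gain. Expected mistake bounds of order $\log|\mathcal T|$ for online prediction from noisy labels appear in Ben-David, Pál, and Shalev-Shwartz (2009) and Wu, Grama, and Szpankowski (2024). Designing one rule for two convex neighborhoods goes back to Huber (1965). The combination $K+\tau J$ is familiar from the sphere-packing exponent (Csiszár and Körner 1981). Our lower bound adapts the soft covering argument of Wyner (1975), in the second-moment form found in Cuff (2013).

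## 4. THEORETICAL PROPERTIES OF THE BOUNDARY ESTIMATOR

### 4.1 The Constants

Let $\rho:=\int\sqrt{dF\,dG}$. For $R\ge0$ define
$$\beta:=-2\log\rho,\qquad \kappa:=\sup_{0<p<1}\frac{B(p,F,G)}{J(p,F,G)},\qquad \mathcal E(R):=\sup_{\tau>0}\,(\Gamma_\tau-\tau R).$$

**Proposition 2.**

(a) For any two laws, $\frac{\tau}{1+\tau}(1-\rho)\le\Gamma_\tau\le\beta$.

(b) Let $F_n\to F$ and $G_n\to G$ weakly. If $\tau_n\to\tau\in(0,\infty)$, then $\liminf\Gamma_{\tau_n}(F_n,G_n)\ge\Gamma_\tau$. If $\tau_n\to0$, then $\liminf\Gamma_{\tau_n}(F_n,G_n)/\tau_n\ge1/\kappa$.

(c) We have $\kappa\le1/(1-\rho)$, $\mathcal E(0)=\beta$, and $\mathcal E(R)\ge0$. Moreover, $\mathcal E(R)>0$ if and only if $R\kappa<1$.

If $F$ and $G$ are mutually singular, then $\kappa=0$ and $\Gamma_\tau=\mathcal E(R)=\infty$.

### 4.2 Upper Bounds

Fixed parameters $k$ and $\tau$ give the right orders of magnitude. For the sharp constants at a scale $\varepsilon=\varepsilon_I$, we let $k=k_I$ grow slowly:
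$$k\to\infty,\qquad k^2\varepsilon\to0,\qquad k^2(\alpha+1/N)/\varepsilon\to0. \tag{S}$$
Such a sequence $k_I$ exists whenever $\varepsilon\to0$, $N\varepsilon\to\infty$, and $\alpha=o(\varepsilon)$. Its choice does not involve $F$ or $G$.

**Theorem 1** (Strong consistency).

(a) For fixed $k$ and $\tau$, with probability 1,
$$\partial(\Theta,\hat\Theta)=O\Big(\alpha+\frac{\log|\mathcal T|+\log N}{N}\Big).$$

(b) Let $\varepsilon\ge(\log|\mathcal T|)/N$, assume (S), and take $\tau=1/k$. Then $\limsup\mathbf E\,\partial(\Theta,\hat\Theta)/\varepsilon\le\kappa$. If also $k\log N=o(N\varepsilon)$, then with probability 1,
$$\limsup\ \partial(\Theta,\hat\Theta)/\varepsilon\le\kappa .$$

**Theorem 2** (Bound on error probability). Fix $k$ and $\tau$. There are positive constants $\gamma_{k,\tau},c_1,c_2,\varepsilon_0$, depending only on $F,G,\sigma,k,\tau$, such that for every grid, every $\mathcal T$, and every $0<\varepsilon\le\varepsilon_0$,
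$$\mathbf P\{\partial(\Theta,\hat\Theta)>\varepsilon\}\le c_1\,|\mathcal T|^{\tau}\exp\{-N(\gamma_{k,\tau}\,\varepsilon-c_2\alpha)\}.$$
Moreover, $\gamma_{k,\tau}\to\Gamma_\tau$ as $k\to\infty$.

The choice $\tau=1$ gives CK's prefactor, with $\varepsilon$ in place of $\varepsilon^2$ in the exponent. For $\varepsilon>\varepsilon_0$ one uses the bound at $\varepsilon_0$. Since $\partial\le1/2$, the exponent is then still linear in $\varepsilon$, with a smaller constant.

**Theorem 3** (Error exponent). Assume (S) and $\limsup(\log|\mathcal T|)/(N\varepsilon)\le R<\infty$. The $\varepsilon$-tuned estimator satisfies
$$\limsup\frac1{N\varepsilon}\log\mathbf P\{\partial(\Theta,\hat\Theta)>\varepsilon\}\le-\mathcal E(R).$$

### 4.3 Lower Bounds

In this subsection $\rho>0$, and $\varepsilon=\varepsilon_I$ is any sequence with $\varepsilon\to0$ and $N\varepsilon\to\infty$. The symbol $\Theta^*$ denotes an arbitrary estimator. It may depend on $F$, $G$, $\mathcal T$, and $\varepsilon$, and it need not take values in $\mathcal T$.

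Call $\mathcal T$ a *cell collection* if every $\bar T$ is a union of between $N/3$ and $2N/3$ cells. When $\Theta$ belongs to such a collection, Section 4.2 applies with $\alpha=0$ and $\sigma=1/3$.

**Theorem 4** (Optimality). In each of the following cases there is a sequence of cell collections $\mathcal T=\mathcal T_I$ for which the conclusion holds for every $\Theta^*$.

(a) Given $0<b<\kappa$: we have $\log|\mathcal T|\le N\varepsilon$,
$$\liminf\max_{\Theta\in\mathcal T}\mathbf E_\Theta\,\partial(\Theta,\Theta^*)/\varepsilon\ge b,\qquad \liminf\max_{\Theta\in\mathcal T}\mathbf P_\Theta\{\partial(\Theta,\Theta^*)>b\varepsilon\}>0 .$$

(b) Given $\tau>0$ and $\gamma'>\Gamma_\tau$:
$$|\mathcal T|^{-\tau}e^{\gamma'\varepsilon N}\max_{\Theta\in\mathcal T}\mathbf P_\Theta\{\partial(\Theta,\Theta^*)>\varepsilon\}\to\infty .$$

(c) Given $R>0$ and $E>\mathcal E(R)$: we have $\log|\mathcal T|\le RN\varepsilon$ and, for large $N$,
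$$\max_{\Theta\in\mathcal T}\mathbf P_\Theta\{\partial(\Theta,\Theta^*)>\varepsilon\}\ge e^{-EN\varepsilon}.$$

Hence none of $\kappa$, $\Gamma_\tau$, and $\mathcal E(R)$ can be improved in Theorems 1–3. The case $R=0$ is covered by a standard two-point argument, which also applies to specific families of boundaries.

**Proposition 3.** Suppose that $\partial(\Theta_1,\Theta_2)>2\varepsilon$ and that $|\bar\Theta_1\setminus\bar\Theta_2|$ and $|\bar\Theta_2\setminus\bar\Theta_1|$ both equal $(1+o(1))N\varepsilon$. Then every $\Theta^*$ satisfies
$$\max_{l=1,2}\mathbf P_{\Theta_l}\{\partial(\Theta_l,\Theta^*)>\varepsilon\}\ge\exp\{-(\beta+o(1))N\varepsilon\}.$$

For instance, let $\mathcal T$ be a cell collection with two members that differ in $\lfloor N\varepsilon/2\rfloor+1$ cells in each direction. An estimator with values in $\mathcal T$ errs by more than $\varepsilon$ whenever it errs at all. By Proposition 3 with $\varepsilon/2$ in place of $\varepsilon$, its worst-case exponent is at most $\beta/2$, whereas Theorem 3 attains $\beta$. So no selection rule, including CK's estimator and maximum likelihood, satisfies Theorem 3 for all collections.

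Theorem 4 concerns the least favorable collection of a given size, and the collections in its proof have irregular boundaries. A particular collection may be easier, as Dümbgen's rate for one change point shows. We also do not determine the best exponent for a tolerance that stays fixed as $N\to\infty$.

### 4.4 Regularity Conditions on Boundaries

CK's conditions imply ours. Let $\mathcal P(A)$ be the union of the closed cells that meet both $A$ and its complement. Then $\lambda(A\circ A^\square)\le\lambda(\mathcal P(A))$. Also $|A\circ\bar\Theta|/N=\lambda(A^\square\circ\bar\Theta^\square)$. Therefore, for every $T\in\mathcal T$,
$$\alpha\le\partial(\Theta,T)+2\lambda(\mathcal P(\bar\Theta))+\lambda(\mathcal P(\bar T)). \tag{4}$$

CK's richness and smoothness conditions R.2 and R.4 make the right side $o(N^{-\delta})$ for a suitable $T$. Their conditions R.1 and R.4 supply a constant $\sigma>0$ for large $N$. Theorem 1(a) then gives $N^\delta\partial(\Theta,\hat\Theta)\to0$ almost surely if
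$$\log|\mathcal T|=o(N^{1-\delta}),\qquad 0\le\delta<1 .$$
This replaces their condition R.3, which requires $\log|\mathcal T|=o(N^{1-2\delta})$ and $\delta<1/2$.

## 5. EXAMPLES REVISITED

In Examples 1–3, the calculations of CK (Sec. 5.2) bound each term of (4) by $O(1/n)$ for a suitable candidate. Thus $\alpha=O(N^{-1/2})$. In these three examples take $\varepsilon=N^{-\delta}$ with $0<\delta<1/2$ and $k=\lceil\log N\rceil$, so that (S) holds, and suppose that $\rho>0$.

*Example 1. Linear Bisection.* Here $\log|\mathcal T|=O(\log N)$, so Theorem 3 applies with $R=0$:
$$\mathbf P\{\partial(\Theta,\hat\Theta)>N^{-\delta}\}\le\exp\{-(\beta-o(1))N^{1-\delta}\}. \tag{5}$$
The exponent in CK's bound is of order $N^{1-2\delta}$. To see that (5) is exact in the minimax sense, compare the horizontal line through the center of the square with the line of slope $8(\varepsilon+1/n)$ through the center. They enclose two triangles of area $\varepsilon+1/n$, each containing $(1+o(1))N\varepsilon$ nodes. Proposition 3 applies.

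*Example 2. Rectangular Templates.* Again $\log|\mathcal T|=O(\log N)$, and (5) holds. Translate a fixed rectangle horizontally until it has gained and lost area $\varepsilon+1/n$. Proposition 3 shows that $\beta$ is again the minimax exponent.

*Example 3. Lipschitz Boundaries.* A candidate is determined by its initial height and $n$ increments, each with at most $6c_0+3$ possible values. Hence $\log|\mathcal T|=O(N^{1/2})$. For fixed $k$ and $\tau$, Theorem 1(a) gives an almost sure error $O(N^{-1/2})$, whereas CK obtained $o(N^{-\delta})$ for $\delta<1/3$ with their best grid. Theorem 3 gives (5) for every $0<\delta<1/2$. The two lines of Example 1 show that the constant $\beta$ is exact.

*Example 4. Binary Images.* Here $\alpha=0$. For $p\le1/2$,
$$B(p,F,G)=\min\{p,\pi\},\qquad J(p,F,G)=h(p+\pi-2p\pi)-h(\pi),$$
where $h$ is binary entropy in natural units. The function $J$ is concave and increasing on $[0,1/2]$ and vanishes at 0. So $B/J$ is largest at $p=\pi$, and
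$$\kappa=\frac{\pi}{h(2\pi(1-\pi))-h(\pi)} .$$
Suppose that $\log|\mathcal T|\to\infty$ and $\log|\mathcal T|=o(N)$. By Theorems 1(b) and 4(a), the minimax expected error for the worst cell collection of that size is $(\kappa+o(1))\log|\mathcal T|$ pixels, whether or not $\pi$ is known. For $\pi=.1$, $\kappa\approx.68$.

## APPENDIX: PROOFS

Besides elementary information inequalities, we use three published results.

* **Sion (1958).** Let $\Phi(z,Q)$ be real valued on a product of convex subsets of Euclidean spaces, the second being compact. If $\Phi$ is convex and lower semicontinuous in $z$, and concave and upper semicontinuous in $Q$, then $\inf_z\sup_Q\Phi=\sup_Q\inf_z\Phi$.
* **Posner (1975).** For laws on $\mathbb R$, $\mathrm{KL}(\cdot\|\cdot)$ is jointly lower semicontinuous under weak convergence.
* **Massart (1990).** The empirical distribution function $\hat P$ of $n$ independent observations from any law $P$ on $\mathbb R$ satisfies $\mathbf P\{\|\hat P-P\|_\infty>x\}\le2e^{-2nx^2}$.

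### A.1 Proof of Proposition 1

If $F'$ and $G'$ have full support, then $Q=(1/2,F',G')$ shows that $\Gamma_\tau(F',G')<\infty$. Thus $\gamma<\infty$.

For a law $V$ on $\mathcal X$, put $k_{\mathcal F}(V):=\min_{F'\in\mathcal F}\mathrm{KL}(V\|F')$. This function is convex by joint convexity of KL, and lower semicontinuous by compactness of $\mathcal F$. It is bounded because $\mathcal F$ has a member of full support. Define $k_{\mathcal G}$ likewise.

For any law $Q=(\nu,V_1,V_0)$ on $\{0,1\}\times\mathcal X$, now allowing $\nu\in[0,1]$, put
$$K^*(Q):=\nu\,k_{\mathcal F}(V_1)+(1-\nu)\,k_{\mathcal G}(V_0).$$
As a sum of perspectives of these two functions, $K^*$ is convex, bounded, and lower semicontinuous in the vector of masses $Q(y,x)$. By (1) and (2),
$$\gamma B(Q)\le K^*(Q)+\tau J(Q).$$
This also holds for $\nu\in\{0,1\}$, where $B=J=0$.

For $z=(u,q)\in[0,1]^{\mathcal X}\times(0,1)^{\mathcal X}$, define
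$$\Phi(z,Q):=\sum_xQ(1,x)\Big[\gamma(1-u(x))+\tau\log\frac p{q(x)}\Big]+\sum_xQ(0,x)\Big[\gamma u(x)+\tau\log\frac{1-p}{1-q(x)}\Big]-K^*(Q).$$
Minimize separately over each $u(x)$ and $q(x)$. With Ent denoting Shannon entropy under $Q$,
$$\inf_z\Phi=\gamma B(Q)+\tau\big[\mathrm{Ent}(Y|X)+\nu\log p+(1-\nu)\log(1-p)\big]-K^*(Q).$$
The bracket is at most $\mathrm{Ent}(Y|X)-\mathrm{Ent}(Y)=-J(Q)$, so $\inf_z\Phi\le0$. Sion's theorem gives $\inf_z\sup_Q\Phi\le0$.

Now restrict $Q$ to $\nu=1$ and then to $\nu=0$, and use the identity $\sup_V\{\int\phi\,dV-\mathrm{KL}(V\|P)\}=\log\int e^\phi dP$. For every $n$ this yields a point $z_n$ satisfying all the inequalities (3) with $1+1/n$ on the right. Applied to laws of full support, these inequalities keep the $q$-coordinates of $z_n$ in a compact subset of $(0,1)$. Any limit point of $(z_n)$ satisfies (3). ∎

### A.2 Proof of Proposition 2

*Part (a).* Let $H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $H$ is a metric and $H^2\le\mathrm{KL}$. With $p_*:=\min\{p,1-p\}\ge B(Q)$,
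$$K\ge p_*\{H^2(V_1,F)+H^2(V_0,G)\},\qquad J\ge p(1-p)H^2(V_1,V_0)\ge\tfrac12p_*H^2(V_1,V_0).$$
The triangle and Cauchy–Schwarz inequalities give
$$2(1-\rho)=H^2(F,G)\le(2+2/\tau)(K+\tau J)/p_*,$$
which proves the lower bound.

The upper bound is trivial if $\rho=0$. Otherwise let $dW:=\sqrt{dF\,dG}/\rho$. For every law $V$,
$$\mathrm{KL}(V\|F)+\mathrm{KL}(V\|G)=2\,\mathrm{KL}(V\|W)+\beta. \tag{6}$$
So $Q=(1/2,W,W)$ has $K=\beta/2$, $J=0$, and $B=1/2$.

*Part (b).* For $s,t\in(0,\infty]$ put $\Gamma(s,t;F,G):=\inf_{B>0}(sK+tJ)/B$, with $\infty\cdot0:=0$. Then
$$\Gamma(1,\tau)=\Gamma_\tau,\qquad\Gamma(1/\tau,1)=\Gamma_\tau/\tau,\qquad\Gamma(\infty,1)=1/\kappa,\qquad\Gamma(1,\infty)=\beta .$$
The third identity holds because $K=0$ means $(V_1,V_0)=(F,G)$. For the fourth, $J=0$ means $V_1=V_0$. Then $B=p_*$ and $K\ge p_*\beta$ by (6), with equality at $(1/2,W,W)$. (If $\rho=0$, then $V_1=V_0$ forces $K=\infty$.)

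It therefore suffices to prove that, for finite positive $s_n\to s$ and $t_n\to t$ with limits in $(0,\infty]$,
$$\liminf\Gamma(s_n,t_n;F_n,G_n)\ge\Gamma(s,t;F,G). \tag{7}$$

Let $c<\infty$ exceed the left side. Along a subsequence there are $Q_n=(p_n,V_{1n},V_{0n})$ with
$$s_nK_n+t_nJ_n\le cB_n,$$
where $K_n$ is computed relative to $(F_n,G_n)$. By symmetry and a further extraction, we may suppose that $p_n\le1/2$ and $p_n\to p$. Since $B_n\le p_n$,
$$\mathrm{KL}(V_{1n}\|F_n)\le c/s_n,\qquad \mathrm{KL}(V_{0n}\|G_n)\le2cp_n/s_n .$$
For any laws $V,P$ and Borel set $S$, we have $V(S)\log(1/P(S))\le\mathrm{KL}(V\|P)+\log2$. As $(F_n)$ and $(G_n)$ are tight, so are $(V_{1n})$ and $(V_{0n})$. We may suppose that they converge weakly to $V_1$ and $V_0$.

Suppose first that $p>0$. Both $K$ and $J$ are weakly lower semicontinuous. The function $B=\frac12-\frac12\|pV_1-(1-p)V_0\|_1$ is weakly upper semicontinuous, where $\|\cdot\|_1$ is the total variation norm. Hence $Q=(p,V_1,V_0)$ satisfies $sK+tJ\le cB$. If $B=0$, then $K=J=0$, which gives the contradiction $F=V_1=V_0=G$. So $B>0$ and $\Gamma(s,t;F,G)\le c$.

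Suppose next that $p=0$. Then $V_0=G$, and the mixtures $p_nV_{1n}+(1-p_n)V_{0n}$ also converge to $G$. Divide the inequality for $Q_n$ by $p_n$, drop the terms for the label 0, and pass to the limit:
$$s\,\mathrm{KL}(V_1\|F)+t\,\mathrm{KL}(V_1\|G)\le c .$$
In particular $V_1\ll G$. For $Q=(p',V_1,G)$ we have $K=p'\mathrm{KL}(V_1\|F)$ and $J\le p'\mathrm{KL}(V_1\|G)$. Also
$$B/p'=\int\min\{dV_1/dG,\ (1-p')/p'\}\,dG\to1\quad\text{as }p'\to0 .$$
Again $\Gamma(s,t;F,G)\le c$. This proves (7).

*Part (c).* Part (a) and (7) give $\sup_\tau\Gamma_\tau=\beta$. Restricting (1) to $K=0$ gives $\Gamma_\tau/\tau\le1/\kappa$, and then (7) gives $\Gamma_\tau/\tau\to1/\kappa$ as $\tau\to0$. The criterion for $\mathcal E(R)>0$ follows. The bounds $\kappa\le1/(1-\rho)$ and $\mathcal E(R)\ge0$ follow from (a) on letting $\tau\to0$. ∎

### A.3 Proof of Theorems 1, 2, and 3

Let $\Delta:=\|F-G\|_\infty$. Let $j_0$ be the least $j$ with $\max_{l\le j}|F(r_l)-G(r_l)|\ge11/j$. It exists by right continuity, and $j_0\ge11$. Put
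$$L:=\max\{k,j_0\},\qquad\eta:=\sigma^2\Delta/(8L).$$
All three theorems follow from one inequality. If $\alpha\le\eta$, then for every $\varepsilon>0$,
$$\mathbf P\{\partial(\Theta,\hat\Theta)>\varepsilon\}\le3\cdot9^L\,L^{2\alpha N}(2|\mathcal T|)^\tau e^{-\gamma_{k,\tau}\varepsilon N}+8|\mathcal T|e^{-\eta^2N/2}, \tag{8}$$
with $\gamma_{k,\tau}$ defined in Lemma 2. We prove it through three lemmas.

Call a pair of distribution functions *accurate* if it lies within $1/L$ of $(F,G)$ or of $(G,F)$, componentwise in supremum norm.

**Lemma 1.** If $\alpha\le\eta$, then with probability at least $1-8|\mathcal T|e^{-\eta^2N/2}$ we have $D(\tilde T)>0$ and $(\hat F,\hat G)$ is accurate.

*Proof.* For $A\in\mathcal A$ put $S_A(x):=N^{-1}\sum_{i\in A}\mathbf 1\{X_i\le x\}$. Apply Massart's inequality separately to the nodes in $A\cap\bar\Theta$ and in $A\cap\underline\Theta$. This gives $\mathbf P\{\|S_A-\mathbf ES_A\|_\infty>\eta\}\le4e^{-\eta^2N/2}$. So, with the stated probability, $\|S_A-\mathbf ES_A\|_\infty\le\eta$ for all $A\in\mathcal A$. We work on this event.

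Let $\theta:=|\bar\Theta|/N$ and
$$c(A):=\frac{|A\cap\bar\Theta|-\theta|A|}{N}=\theta(1-\theta)-(1-\theta)\frac{|\bar\Theta\setminus A|}N-\theta\frac{|A\setminus\bar\Theta|}N .$$
Note that $c(A^c)=-c(A)$. If $A$ is either side of $T$, then $D(T)$ is the supremum norm of $(1-|A|/N)S_A-(|A|/N)S_{A^c}$. The expectation of this function is $c(A)(F-G)$. Hence $\big|D(T)-\Delta|c(A)|\big|\le\eta$.

Let $\tilde A$ be a side of $\tilde T$ with $c(\tilde A)\ge0$, and put $\xi:=|\tilde A\circ\bar\Theta|/N$. Comparing $\tilde T$ with a candidate that attains the minimum in $\alpha$ gives
$$\Delta\{\theta(1-\theta)-\sigma\xi\}\ge\Delta c(\tilde A)\ge\Delta\{\theta(1-\theta)-\alpha\}-2\eta .$$
Thus $\xi\le3\eta/(\sigma\Delta)\le\sigma/2$, and each side of $\tilde T$ has at least $\sigma N/2$ nodes. The empirical distribution function on $\tilde A$ therefore differs from $F$ by at most
$$\frac2\sigma(\eta+\xi\Delta)\le\frac{8\eta}{\sigma^2}=\frac\Delta L .$$
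The same bound holds for $\tilde A^c$ and $G$. Since $\Delta\le1$ and $L>2$, both assertions follow. ∎

Let $F^{(j)}$ and $G^{(j)}$ be the images of $F$ and $G$ under $x\mapsto[x]_j$.

**Lemma 2.** Let $\mathfrak D$ be the nonrandom set of frames that Step 2 produces from accurate pairs. Let $\gamma_{k,\tau}$ be the least value of (2) over $\mathfrak D$.

(i) Every frame in $\mathfrak D$ has $k\le j\le L$, and $|\mathfrak D|\le3\cdot9^L$.

(ii) For each frame in $\mathfrak D$, possibly after exchanging the names $F$ and $G$,
$$F^{(j)},\ (1-\tfrac1j)F^{(j)}+\tfrac1jG^{(j)}\in\mathcal F,\qquad G^{(j)},\ (1-\tfrac1j)G^{(j)}+\tfrac1jF^{(j)}\in\mathcal G .$$

(iii) $2\tau/\{(1+\tau)L^2\}\le\gamma_{k,\tau}\le\Gamma_\tau$.

(iv) As $k\to\infty$, $\liminf\gamma_{k,\tau_k}\ge\Gamma_\tau$ whenever $\tau_k\to\tau\in(0,\infty)$, and $\liminf k\gamma_{k,1/k}\ge1/\kappa$.

*Proof.* (i) The members of an accurate pair differ by at least $11/j_0-2/L\ge9/L$ at some $r_l$ with $l\le L$. Hence $j\le L$. Given $j$ and the orientation of the pair, each of $j\hat F(r_l)$ and $j\hat G(r_l)$ lies in a fixed interval of length at most 2. Each $f_l$ and $g_l$ thus has at most three possible values, and $|\mathfrak D|\le2\sum_{j\le L}9^j\le3\cdot9^L$.

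(ii) In the appropriate orientation, $|F(r_l)-f_l|\le1/L+1/j\le2/j$, and likewise for $G$. Discretization does not change a distribution function at $r_1,\ldots,r_j$. The mixing changes it by at most $1/j$.

(iii) By Step 2, $|f_l-g_l|\ge8/j$ for some $l$. Any $F'\in\mathcal F$ and $G'\in\mathcal G$ then differ by at least $2/j$ at $r_l$. Since $\sup_S|F'(S)-G'(S)|^2\le2\{1-\rho(F',G')\}$, the lower bound follows from Proposition 2(a). Replacing $X$ by $[X]_j$ cannot increase $K$ or $J$ and cannot decrease $B$. So $\Gamma_\tau(F^{(j)},G^{(j)})\le\Gamma_\tau$, and (ii) gives the upper bound.

(iv) For each $k$, choose a frame in $\mathfrak D$ and laws $F'_k\in\mathcal F$, $G'_k\in\mathcal G$ with $\Gamma_{\tau_k}(F'_k,G'_k)\le\gamma_{k,\tau_k}+k^{-2}$. After exchanging these laws if necessary, they are within $5/k$ of $F$ and $G$ at $r_1,\ldots,r_k$. They therefore converge weakly to $F$ and $G$. Apply Proposition 2(b), taking $\tau_k=1/k$ for the second assertion. ∎

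**Lemma 3.** Fix $\tau$ and a frame in $\mathfrak D$, and let $\gamma$ be given by (2). Let $\Theta'$ be the result of Steps 3 and 4 when this nonrandom frame is used. Then
$$\mathbf E\exp\{\gamma N\partial(\Theta,\Theta')\}\le(2|\mathcal T|)^\tau L^{2\alpha N}.$$

*Proof.* Exchanging $(F,\bar\Theta)$ with $(G,\underline\Theta)$ changes neither $\partial$ nor $\alpha$. We may thus assume that Lemma 2(ii) holds as displayed.

Choose $A\in\mathcal A$ minimizing $a:=|A\circ\bar\Theta|$, and put $y_i:=\mathbf 1\{i\in A\}$. Define $Z_0:=1$ and
$$Z_i:=\exp\Big\{\gamma\sum_{l\le i}|U_l-y_l|\Big\}\Big(\frac{w_0(A)}{w_i(A)}\Big)^\tau .$$
The number $p_i$ depends only on $X_1,\ldots,X_{i-1}$.

Suppose that $y_i=1$. Then $Z_i/Z_{i-1}$ is the first integrand of (3), with $p=p_i$, evaluated at $[X_i]_j$. If $i\in\bar\Theta$, its conditional mean given the past is at most 1, because $F^{(j)}\in\mathcal F$. If $i\in\underline\Theta$, its conditional mean is at most $j$, because $\mathcal F$ contains a law $F'\ge G^{(j)}/j$. The case $y_i=0$ is symmetric. Hence $\mathbf EZ_N\le j^a$. Since $w_N(A)\le1$,
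$$\mathbf E\exp\Big\{\gamma\sum_i|U_i-y_i|\Big\}\le(2|\mathcal T|)^\tau L^{\alpha N}.$$

The union of the left pieces in Step 4 differs from $A^\square$ by a volume $N^{-1}\sum_i|U_i-y_i|$. Also $\lambda(A^\square\circ\bar\Theta)\le\alpha$. Therefore
$$N\partial(\Theta,\Theta')\le\sum_i|U_i-y_i|+\alpha N .$$
Finally, the law $F'$ above has $\rho(F',G^{(j)})\ge j^{-1/2}$. Proposition 2(a) gives $\gamma\le\log j\le\log L$, so $e^{\gamma\alpha N}\le L^{\alpha N}$. ∎

*Proof of (8).* On the event of Lemma 1, $\hat\Theta$ coincides with one of the at most $3\cdot9^L$ estimates $\Theta'$ of Lemma 3. Apply Markov's inequality to each of them and add the bounds. No independence between the pilot and the scan is needed.

For the $\varepsilon$-tuned estimator, the chosen $\tau$ is a function of the frame, and it minimizes the Markov bound for that frame. Thus (8) holds for this estimator, at its own tolerance $\varepsilon$, for every $\tau\in\{1/k,\ldots,k\}$. ∎

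*Proof of Theorem 2.* Put $\tau':=\min\{\tau,1\}$ and
$$c_1:=3\cdot9^L2^\tau+8,\qquad c_2:=2\log L,\qquad\varepsilon_0:=\tau'\eta^2/(2\gamma_{k,\tau}).$$
If $\alpha>\eta$, then $c_2\alpha>\gamma_{k,\tau}\varepsilon_0$ and the asserted bound exceeds 1. Otherwise use (8). Its last term, $x$ say, may be replaced by
$$\min\{x,1\}\le x^{\tau'}\le8|\mathcal T|^\tau e^{-\gamma_{k,\tau}\varepsilon N}.$$
The convergence of $\gamma_{k,\tau}$ follows from Lemma 2(iii) and (iv). ∎

*Proof of Theorem 1(a).* Take
$$\varepsilon:=\{c_2\alpha+(\tau\log|\mathcal T|+2\log N)/N\}/\gamma_{k,\tau}.$$
For grids with $\varepsilon\le\varepsilon_0$, Theorem 2 gives $\mathbf P\{\partial>\varepsilon\}\le c_1N^{-2}$. For the other grids, $\partial\le\varepsilon/\varepsilon_0$ surely. Apply the Borel–Cantelli lemma. ∎

For the remaining two proofs assume (S), and put $m:=N\varepsilon$. Eventually $L=k$, so that $\eta$ is a constant multiple of $1/k$, and eventually $\alpha\le\eta$. Condition (S) gives
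$$\log(3\cdot9^LL^{2\alpha N})=o(m/k),\qquad k^2=o(m),\qquad k^4=o(N),\qquad m=o(\eta^2N). \tag{9}$$
Since $\log|\mathcal T|=O(m)$, the last term of (8) is eventually at most $e^{-\eta^2N/4}$. By (9), this is eventually below $e^{-\sqrt N}$, and below $e^{-Cm}$ for any fixed $C$.

*Proof of Theorem 1(b).* Put $\gamma:=\gamma_{k,1/k}$. By (8) and (9), for large $N$ and all $x>0$,
$$\mathbf P\{\partial>x\varepsilon\}\le\exp\{-(m/k)(k\gamma x-1-o(1))\}+e^{-\sqrt N},$$
where the $o(1)$ term does not depend on $x$. Bound the first term by 1 where it exceeds 1, and integrate over $0<x\le1/\varepsilon$. This gives
$$\mathbf E\,\partial/\varepsilon\le\frac{1+o(1)+k/m}{k\gamma}+o(1).$$
Lemma 2(iv) yields the assertion about the mean.

For fixed $x>\kappa$, the same lemma shows that $k\gamma x-1$ eventually exceeds a positive constant. If $k\log N=o(m)$, the probabilities above are therefore summable. Apply the Borel–Cantelli lemma along a sequence $x\downarrow\kappa$. ∎

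*Proof of Theorem 3.* Fix $\tau>0$ and use (8) with $\tau_k:=\lceil k\tau\rceil/k$. By (9) and Lemma 2(iv),
$$\limsup m^{-1}\log\mathbf P\{\partial>\varepsilon\}\le\tau R-\Gamma_\tau .$$
Take the infimum over $\tau$. ∎

### A.4 Proof of Theorem 4

Again put $m:=N\varepsilon$, so that $m\to\infty$ and $m=o(N)$.

**Lemma 4.** Let $Q^1,\ldots,Q^s$ be labeled laws with finite $K$, and let $t_1,\ldots,t_s>0$. Put $\bar K:=\sum_lt_lK(Q^l)$, and define $\bar J$ and $\bar B$ in the same way. Let $R>\bar J$, $E>\bar K$, and $0<b<\bar B$. There are cell collections with $\log|\mathcal T|\le Rm$ such that, for large $N$ and every $\Theta^*$,
$$\max_{\Theta\in\mathcal T}\mathbf P_\Theta\{\partial(\Theta,\Theta^*)>b\varepsilon\}\ge e^{-Em}.$$
If $\bar K=0$, then for large $N$ the left side is bounded below by a positive constant, and $\max_{\Theta\in\mathcal T}\mathbf E_\Theta\,\partial(\Theta,\Theta^*)\ge b\varepsilon$.

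*Proof. Reduction to labels.* Choose $n:=\sum_l\lceil t_lm\rceil=O(m)$ *free* nodes, and assign $Q^l$ to $\lceil t_lm\rceil$ of them. Write $Q_i=(p_i,V_{i1},V_{i0})$ for the law assigned to free node $i$, and $V_i$ for its $X$-marginal. Let $A_0$ be a union of $\lfloor N/2\rfloor$ cells of other nodes. For $y\in\{0,1\}^n$, let $\bar\Theta_y$ consist of $A_0$ and the free cells with $y_i=1$. For large $N$ we have $n<N/6$, and any set of these boundaries is a cell collection.

Given $\Theta^*$, let $S$ be the side that minimizes $\lambda(S\circ A_0)$, and put $u_i:=N\lambda(S\cap C_i)$ for free $i$. We claim that, for every $y$,
$$\|u-y\|_1\le N\partial(\Theta_y,\Theta^*). \tag{10}$$
If $\partial>1/4$, this holds because $\|u-y\|_1\le n$. If $\partial\le1/4$, the side of $\Theta^*$ that attains $\partial$ is at distance less than $1/2$ from $A_0$. That side must be $S$, and (10) follows by summing over the free cells.

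*A random collection.* Let $M:=\lfloor e^{Rm}\rfloor$. Draw independent vectors $Y^1,\ldots,Y^M$, each with independent Bernoulli$(p_i)$ coordinates. Given this list, define a law $\mathbf Q$ as follows. Choose $Y$ uniformly from the list. Then draw the free observations $X=(X_i)$ independently from the laws $V_{iY_i}$. The other observations keep their laws under the model and are independent of $(Y,X)$. Averaged over lists, $(Y,X)$ has law $\bar{\mathbf Q}:=\prod_iQ_i$.

Let $\mu:=\prod_iV_i$ and $\ell(y,x):=\prod_i(dV_{iy_i}/dV_i)(x_i)$. For $v\in\{0,1\}$, the measure $\mathbf Q\{Y_i=v,\,X\in\cdot\}$ has $\mu$-density
$$g_{iv}(x):=\frac1M\sum_{r\le M}\mathbf 1\{Y^r_i=v\}\,\ell(Y^r,x).$$
Its mean over lists, $\bar g_{iv}$, is the corresponding density under $\bar{\mathbf Q}$. Because $\bar{\mathbf Q}$ is a product law, $\int\min\{\bar g_{i0},\bar g_{i1}\}\,d\mu=B(Q_i)$.

Fix $R'\in(\bar J,R)$, and split each summand of $g_{iv}$ according to whether $\ell\le e^{R'm}$. Since $\mathbf E\,\ell(Y^1,x)=1$ for $\mu$-almost every $x$, the truncated part of $g_{iv}(x)$ has variance at most $e^{R'm}/M$. The mean absolute deviation of the remaining part is at most twice its mean. Therefore
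$$\mathbf E\int|g_{iv}-\bar g_{iv}|\,d\mu\le(e^{R'm}/M)^{1/2}+2\,\bar{\mathbf Q}\{\log\ell(Y,X)>R'm\}. \tag{11}$$
Under $\bar{\mathbf Q}$, $m^{-1}\log\ell(Y,X)\to\bar J$ in probability, by the law of large numbers in each of the $s$ groups. So the right side of (11) tends to 0, and it does not depend on $i$ or $v$.

Next put $P_1:=F$, $P_0:=G$, and $\Lambda:=\sum_i\log(dV_{iY_i}/dP_{Y_i})(X_i)$. Fix $E'\in(\bar K,E)$. The law of large numbers gives $\bar{\mathbf Q}\{\Lambda>E'm\}\to0$. Thus the nonnegative quantity
$$\frac1n\sum_{i,v}\int|g_{iv}-\bar g_{iv}|\,d\mu+\mathbf Q\{\Lambda>E'm\}$$
has mean $o(1)$ over lists. Fix a list for which it is at most its mean. Let $\mathcal T$ consist of the distinct boundaries $\Theta_{Y^r}$.

*The lower bound.* For every estimator,
$$\mathbf E_{\mathbf Q}\|u-Y\|_1\ge\sum_i\int\min\{g_{i0},g_{i1}\}\,d\mu\ge(\bar B-o(1))m .$$
Since $\|u-Y\|_1\le n=O(m)$ and $b<\bar B$, there is a constant $c>0$, not depending on the estimator, with $\mathbf Q\{\|u-Y\|_1>bm\}\ge c$ for large $N$.

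Let $\mathbf P$ be the law under which $Y$ is uniform on the list and the data follow the model with boundary $\Theta_Y$. Then $d\mathbf Q/d\mathbf P=e^\Lambda$. Hence, for large $N$,
$$\mathbf P\{\|u-Y\|_1>bm\}\ge e^{-E'm}(c-o(1))\ge e^{-Em}.$$
A maximum is at least an average, so (10) gives the first assertion. If $\bar K=0$, then $\mathbf P=\mathbf Q$, and the other two assertions follow in the same way. ∎

*Proof of (a).* Choose $Q=(p,F,G)$ with $B/J>b$, and choose $t$ with $b/B<t<1/J$. Apply Lemma 4 with this single law and $R=1$. Here $\bar K=0$.

*Proof of (b).* Choose $Q$ with $K+\tau J<\gamma'B$. Choose $t>1/B$, $R>tJ$, and $E>tK$ close enough to these lower bounds that $E+\tau R<\gamma'$. By Lemma 4 with $b=1$, the expression in (b) is at least $\exp\{(\gamma'-E-\tau R)m\}$, which tends to infinity.

*Proof of (c).* Let $\mathcal S\subset\mathbb R^2$ be the convex hull of the points $(J/B,K/B)$, taken over labeled laws with $B>0$ and $K<\infty$. We claim that $\mathcal S$ meets the open quadrant $(-\infty,R)\times(-\infty,E)$.

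If it does not, separation gives $a_1,a_2\ge0$, not both zero, with
$$a_1x+a_2y\ge a_1R+a_2E\quad\text{for all }(x,y)\in\mathcal S .$$
The law $(1/2,W,W)$ supplies the point $(0,\beta)$. Since $R>0$, this forces $a_2>0$. The law $(1/2,F,G)$ supplies a point $(x,0)$. Since $E>\mathcal E(R)\ge0$, this forces $a_1>0$. With $\tau:=a_1/a_2$ we obtain $\Gamma_\tau-\tau R\ge E$, which contradicts $E>\mathcal E(R)$.

So some finite convex combination, with laws $Q^l$ and weights $\omega_l>0$, lies in the quadrant. Put $t_l:=(1+\zeta)\omega_l/B(Q^l)$. For small $\zeta>0$ we have $\bar B>1$, $\bar J<R$, and $\bar K<E$. Apply Lemma 4 with $b=1$. ∎

### A.5 Proof of Proposition 3

Let $\mathbf W$ be the product law that uses $W$ from (6) at the nodes of $\bar\Theta_1\circ\bar\Theta_2$ and the common model law elsewhere. The events $\{\partial(\Theta_l,\Theta^*)\le\varepsilon\}$, $l=1,2$, are disjoint by the triangle inequality. So for some $l$ the event $\{\partial(\Theta_l,\Theta^*)>\varepsilon\}$ has $\mathbf W$-probability at least $1/2$.

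For either $l$, the law of large numbers and (6) give
$$(N\varepsilon)^{-1}\log(d\mathbf W/d\mathbf P_{\Theta_l})\to\mathrm{KL}(W\|F)+\mathrm{KL}(W\|G)=\beta$$
in $\mathbf W$-probability. Hence, for each $\zeta>0$, the event above has $\mathbf P_{\Theta_l}$-probability at least $(1/2-o(1))e^{-(\beta+\zeta)N\varepsilon}$. ∎
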